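\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\renewcommand{\labelenumi}{(\Roman{enumi})}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathbb{D}_{\mathrm{KL}}}
\newcommand{\vP}{v_{\mathrm{P}}}
\newcommand{\vD}{v_{\mathrm{D}}}

\title{An Elementary Proof of Strong Duality for\\
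Causal Sinkhorn Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the strong duality theorem of Zhang and Wang for causal Sinkhorn distributionally robust optimization (Causal-SDRO). Along a one-parameter family of Gibbs plans, the duality gap equals the multiplier times the unused part of the radius. After the loss is truncated, the intermediate value theorem makes this product equal to any prescribed positive number. The argument needs no dual minimizer, no differentiation, no chain rule for relative entropy, and no convex duality theorem, and it treats finite and infinite values together. It also removes the hypothesis that the constraint is binding. Finally, we show that the original statement fails in one boundary case, a heavy-tailed loss at effective radius zero, and we compute both values in that case.
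\end{abstract}

\section{Introduction}

Contextual distributionally robust optimization (DRO) evaluates a decision rule by its largest expected loss over a set of joint distributions of covariates and uncertain parameters. \citet{yang2026} build this set from causal transport plans, so that a perturbed covariate reveals nothing new about the observed parameter. \citet{wang2025} add an entropy term to the transport cost, so that every distribution in the set has a density. \citet{zhang2026} combine the two ideas in the Causal-SDRO model. Their main result, Theorem~1 of their paper, identifies the worst-case loss with a one-dimensional minimization of a nested log-exponential expression.

Their proof first establishes the measurability of several conditional value functions. It then splits a plan and its entropy into conditional pieces and solves two nested variational problems. Finally, it takes a positive dual minimizer, differentiates the dual objective there, and uses the first-order condition to check that a Gibbs plan is optimal. The constraint is assumed to be binding for the sake of this last step, and infinite values are discussed separately. For transport costs without entropy, \citet{zhang2025} and \citet{jiang2024} avoid first-order conditions by applying the Fenchel--Moreau theorem to the worst-case loss as a function of the radius. Both routes produce an optimal multiplier, although the theorem only asserts that two numbers are equal. This suggests the following question.
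\begin{quote}
\centering\textit{Can the duality gap be closed without finding an optimal multiplier?}
\end{quote}

We show that it can. The contributions of this note are the following.
\begin{enumerate}
\item We prove the theorem from one entropy identity and the intermediate value theorem. The complementary slackness equation $\lambda\cdot\text{slack}=0$ may have no positive solution. We solve $\lambda\cdot\text{slack}=\delta$ instead, which has one for every $\delta>0$ when the loss is bounded and the effective radius is positive. The only other tools are Jensen's inequality, the convergence theorems for integrals, and compactness of an interval.
\item We remove the binding hypothesis and correct the statement at effective radius zero.
\end{enumerate}
The Gibbs plans and the entropy identity are known, and we reprove what we use. Our contribution is the short passage from them to the duality theorem.

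Section~\ref{sec-model} recalls the model. Section~\ref{sec-dual} states the theorem and examines two boundary cases, and Section~\ref{sec-concl} concludes. Appendix~\ref{app-lit} discusses earlier work and the origin of each ingredient. Appendix~\ref{app-proof} contains the entire proof.

\textit{Notation.} The set of Borel probability measures on $S$ is $\mathcal{P}(S)$. For probability measures $\gamma$ and $\kappa$, the relative entropy $\KL(\gamma\|\kappa)$ equals $\E_\gamma[\log(\dd\gamma/\dd\kappa)]$ if $\gamma\ll\kappa$ and $\infty$ otherwise. It is nonnegative by Jensen's inequality. We set $e^{\infty}=\log\infty=\infty$.

\section{The Causal-SDRO Model}\label{sec-model}

This section recalls the setting of \citet{zhang2026}. Covariates and uncertain parameters take values in Borel sets $\X\subseteq\R^{d_x}$ and $\Y\subseteq\R^{d_y}$, which carry nonzero reference measures $\nu_\X$ and $\nu_\Y$. Let $\hP$ be the empirical distribution of $N$ observed pairs $(\hx,\hy)$, in which covariate values may repeat, and let $\hP(\cdot\mid\hx)$ be the conditional distribution of the parameter. Fix $p\in[1,\infty)$, $\epsilon>0$, and $\rho\ge0$.

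\begin{definition}[Causal Sinkhorn Discrepancy, \citealp{zhang2026}]
For $\PP\in\mathcal{P}(\X\times\Y)$, let $\Gamma_c(\hP,\PP)$ be the set of laws $\gamma$ of $((\widehat X,\widehat Y),(X,Y))$ with marginals $\hP$ and $\PP$ under which $X$ and $\widehat Y$ are conditionally independent given $\widehat X$. We call such a law a \emph{causal plan}, whatever its second marginal. Set
\[
R_\epsilon(\hP,\PP)^p:=\inf_{\gamma\in\Gamma_c(\hP,\PP)}
\E_\gamma\Big[\|x-\hx\|^p+\|y-\hy\|^p
+\epsilon\log\frac{\dd\gamma}{\dd(\hP\otimes\nu_\X\otimes\nu_\Y)}\Big],
\]
where the expectation is $\infty$ if the density does not exist. Only this $p$-th power is used, and it may be negative.
\end{definition}

Given a loss function $\Psi$, the Causal-SDRO model chooses a decision rule $f$ to minimize the supremum of $\E_\PP[\Psi(f(x),y)]$ subject to $R_\epsilon(\hP,\PP)^p\le\rho^p$. Duality concerns the inner supremum, so we fix $f$ and write $L(x,y):=\Psi(f(x),y)$.

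\section{Duality Reformulation for Causal-SDRO}\label{sec-dual}

The primal value is
\begin{equation}\label{eq-primal}
\vP:=\sup\big\{\E_\PP[L]:\ \PP\in\mathcal{P}(\X\times\Y),\ R_\epsilon(\hP,\PP)^p\le\rho^p\big\}.
\end{equation}
To state the dual, define the probability measures
\[
\dd U_{\hx}(x):=\frac{e^{-\|x-\hx\|^p/\epsilon}}{Z_\X(\hx)}\,\dd\nu_\X(x),
\qquad
\dd W_{\hy}(y):=\frac{e^{-\|y-\hy\|^p/\epsilon}}{Z_\Y(\hy)}\,\dd\nu_\Y(y),
\]
where $Z_\X(\hx)$ and $Z_\Y(\hy)$ are normalizing constants. The effective radius and the smoothed empirical distribution are
\[
\bar\rho:=\rho^p+\epsilon\,\E_{\hP}\big[\log\big(Z_\X(\hx)Z_\Y(\hy)\big)\big],
\qquad
\PP_0:=\E_{\hP}\big[U_{\hx}\otimes W_{\hy}\big].
\]
The dual value is
\begin{equation}\label{eq-dual}
\vD:=\inf_{\lambda\ge0}\Big\{\lambda\bar\rho+
\E_{\hP}\Big[\lambda\epsilon\log\E_{x\sim U_{\hx}}\big[e^{h(\hx,x,\lambda)/(\lambda\epsilon)}\big]\Big]\Big\},
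\end{equation}
where
\[
h(\hx,x,\lambda):=\E_{\hy\sim\hP(\cdot\mid\hx)}
\Big[\lambda\epsilon\log\E_{y\sim W_{\hy}}\big[e^{L(x,y)/(\lambda\epsilon)}\big]\Big].
\]
At $\lambda=0$, the objective is the essential supremum of $L$ with respect to $\nu_\X\otimes\nu_\Y$.\footnote{We use only two properties of this value: it is at least $\vP$, and it is infinite when the objective is infinite for all $\lambda>0$. The limit as $\lambda\downarrow0$ has both, so that convention may be used instead.}

For Lebesgue measure on the whole space, the substitution $x=\hx+\xi_1$, $y=\hy+\xi_2$ turns \eqref{eq-dual} into the dual in Section~3 of \citet{zhang2026}. For general reference measures, \eqref{eq-dual} is the dual in their Appendix~B.2 with the normalizing constants moved into $\bar\rho$.

\subsection{Strong Duality}\label{subsec-strong}

\begin{assumption}\label{assum}
\leavevmode
\begin{enumerate}
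\item The function $L:\X\times\Y\to\R\cup\{\infty\}$ is measurable and bounded below.
\item The constants $Z_\X(\hx)$ and $Z_\Y(\hy)$ are finite at every data point.
\end{enumerate}
\end{assumption}

Both parts follow from Assumption~1 of \citet{zhang2026}; for the second, use $\|x-\hx\|^p\ge2^{1-p}\|x\|^p-\|\hx\|^p$. Their light-tail condition reads as follows in our notation.

\begin{condition}\label{cond}
For some $\lambda>0$, the expectation $\E_{y\sim W_{\hy}}[e^{L(x,y)/(\lambda\epsilon)}]$ is finite for $\hP\otimes\nu_\X$-almost every $(\hx,\hy,x)$, and $\E_{x\sim U_{\hx}}[e^{h(\hx,x,\lambda)/(\lambda\epsilon)}]$ is finite for every observed $\hx$.
\end{condition}

\begin{theorem}[Strong Duality]\label{thm}
Suppose that Assumption~\ref{assum} holds.
\begin{enumerate}
\item Problem \eqref{eq-primal} is feasible if and only if $\bar\rho\ge0$.
\item If $\bar\rho\ge0$ and Condition~\ref{cond} holds, then $\vP=\vD<\infty$. If $\bar\rho>0$ and Condition~\ref{cond} fails, then $\vP=\vD=\infty$.
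\item If $\bar\rho=0$ and Condition~\ref{cond} fails, then $\vP=\E_{\PP_0}[L]$ and $\vD=\infty$.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm} in Appendix~\ref{app-proof}.

\begin{remark}[Comparison with the Original Statement]
\citet{zhang2026} state (II) under the additional hypothesis that the constraint is binding. Their statement also asserts $\vP=\infty$ in case (III), although their proof of the infinite case assumes $\bar\rho>0$. By (III), that assertion holds exactly when $\E_{\PP_0}[L]=\infty$, and Example~\ref{ex-gap} shows that it can fail. Theorem~\ref{thm} therefore contains every valid case of the original statement.
\end{remark}

\subsection{Two Boundary Cases}

In both examples, $\X=\Y=\R$ with Lebesgue measure, $\hP$ is the point mass at $(0,0)$, $p=1$, and $\epsilon=1/4$. Then $\PP_0$ is a product of two Laplace distributions of scale $1/4$, and $\bar\rho=\rho-\frac12\log2$. The constraint reads $\frac14\KL(\PP\|\PP_0)\le\bar\rho$; see \eqref{eq-ball} below.

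\begin{example}[A Duality Gap at $\bar\rho=0$]\label{ex-gap}
Take $\rho=\frac12\log2$ and $L(x,y)=y^2$. The only feasible distribution is $\PP_0$, the constraint is binding, and $\vP=1/8$. Since $\int e^{ty^2-4|y|}\,\dd y=\infty$ for all $t>0$, Condition~\ref{cond} fails and $\vD=\infty$.
\end{example}

\begin{example}[A Binding Constraint without a Positive Multiplier]\label{ex-zero}
Take $\rho=\frac34\log2$ and $L(x,y)=\mathbf{1}\{y>0\}$. The constraint is $\KL(\PP\|\PP_0)\le\log2$, and $\PP_0(\cdot\mid y>0)$ attains $\vP=1$. Every maximizer is concentrated on a set of $\PP_0$-measure $1/2$, so its relative entropy is at least $\log2$ and the constraint is binding. For $\lambda>0$ and $t=4/\lambda$, however, the dual objective is $t^{-1}\log(1+e^t)>1$. The only dual minimizer is $\lambda=0$. Thus an argument based on a positive dual minimizer needs a further case even when the constraint is binding.
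\end{example}

\section{Conclusion}\label{sec-concl}

Strong duality for Causal-SDRO follows from an entropy identity for bounded losses and one scalar equation, which sets the duality gap of a Gibbs plan equal to $\delta$. The same argument covers binding and slack constraints, zero and positive multipliers, and finite and infinite values. Only the effective radius zero needs separate treatment, and Example~\ref{ex-gap} shows that the conclusion can change there.

\appendix
\section*{Appendix}

\section{Related Literature}\label{app-lit}

\textit{On duality for entropic DRO.}
The only earlier proof of the causal theorem that we know is that of \citet{zhang2026}. It follows the non-causal proof of \citet{wang2025}, whose principal case is that of a positive dual minimizer. The rewriting \eqref{eq-ball} of the constraint appears in both papers, and the non-causal form of \eqref{eq-upper} appears in the latter. \citet{azizian2023} allow more general regularizers for continuous losses on compact spaces.

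\medskip\noindent
\textit{On short duality proofs.}
\citet{zhang2025} derive Wasserstein duality by taking the Legendre transform twice in the radius, and \citet[Proposition~3.1]{jiang2024} does so for causal transport. Neither statement includes an entropy term, but the method can be adapted to Theorem~\ref{thm}. It would still need Lemma~\ref{lem-gibbs}, a passage to unbounded losses, and an argument at radius zero. It would also use convexity of the set of causal plans and of relative entropy, concavity of the value function, and the existence of a supporting line, with infinite values treated separately. Step~2 below replaces all of these and exhibits the nearly optimal plans. The Legendre method does give dual attainment, which is not part of the theorem.

\medskip\noindent
\textit{On the ingredients of the proof.}
Lemma~\ref{lem-gibbs} is a causal form of the Gibbs (Donsker--Varadhan) variational principle. Its optimizer is the plan of \citet{zhang2026}, and it is a two-period instance of the causal projection of \citet[Lemmas~6.2 and~6.4]{eckstein2024}. We verify it by the Pythagorean argument of \citet{csiszar1975}, using the fact that causality forces certain martingale differences to have mean zero \citep{backhoff2017}. Choosing an exponential tilt whose entropy equals the radius is standard for relative entropy balls \citep{hu2013,breuer2016}. The relaxed equation \eqref{eq-central} is borrowed from the central path of interior-point methods \citep[Section~11.2]{boyd2004}. Truncation followed by compactness is familiar from the proof of Cram\'er's theorem \citep[Section~2.2]{dembo1998}. None of these results is assumed below.

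\section{Proof of Theorem~\ref{thm} in Section~\ref{subsec-strong}}\label{app-proof}

Adding a constant to $L$ shifts $\vP$, $\vD$, and $\E_{\PP_0}[L]$ equally and preserves Condition~\ref{cond}, so we assume $L\ge0$. Put $L_n:=\min\{L,n\}$ and $r:=\bar\rho/\epsilon$. Define
\[
\dd\K:=\dd\hP(\hx,\hy)\,\dd U_{\hx}(x)\,\dd W_{\hy}(y),
\qquad H(\gamma):=\KL(\gamma\|\K).
\]
The plan $\K$ is causal and has second marginal $\PP_0$. Its log-density with respect to $\hP\otimes\nu_\X\otimes\nu_\Y$ is $-(\|x-\hx\|^p+\|y-\hy\|^p)/\epsilon-\log(Z_\X Z_\Y)$. Hence
\begin{equation}\label{eq-ball}
R_\epsilon(\hP,\PP)^p-\rho^p=\epsilon\Big(\inf_{\gamma\in\Gamma_c(\hP,\PP)}H(\gamma)-r\Big).
\end{equation}

For measurable $G:\X\times\Y\to[0,\infty]$, define in turn
\begin{align*}
a(\hy,x)&:=\log\int e^{G(x,y)}\,\dd W_{\hy}(y),
&\bar a(\hx,x)&:=\E_{\hy\sim\hP(\cdot\mid\hx)}[a(\hy,x)],\\
b(\hx)&:=\log\int e^{\bar a(\hx,x)}\,\dd U_{\hx}(x),
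&\Lambda(G)&:=\E_{\hP}[b].
\end{align*}
These quantities lie in $[0,\infty]$, and the functions are measurable by Tonelli's theorem. With $t=1/(\lambda\epsilon)$, the dual objective at $\lambda>0$ is
\[
\frac{r+\Lambda(tL)}{t}.
\]
For each $t>0$, monotone convergence gives $\Lambda(tL_n)\uparrow\Lambda(tL)$.

\begin{lemma}[Gibbs Plans]\label{lem-gibbs}
Let $G\ge0$ be bounded and measurable, and set $\ell:=G-a+\bar a-b$. Then $\dd\gamma_G:=e^{\ell}\,\dd\K$ is a causal plan. Every causal plan $\gamma$ satisfies
\[
\E_\gamma[G]\le H(\gamma)+\Lambda(G),
\]
with equality for $\gamma=\gamma_G$.
\end{lemma}

\begin{proof}
We have
\[
\dd\gamma_G=\dd\hP(\hx,\hy)\cdot e^{\bar a-b}\,\dd U_{\hx}(x)\cdot e^{G-a}\,\dd W_{\hy}(y).
\]
The last two factors are probability kernels by the definitions of $b$ and $a$, and the kernel for $x$ does not involve $\hy$. Thus $\gamma_G$ is a causal plan.

Under any causal plan $\gamma$, the law of $\widehat Y$ given $(\widehat X,X)$ is $\hP(\cdot\mid\widehat X)$, so $\E_\gamma[a]=\E_\gamma[\bar a]$. Also $\E_\gamma[b]=\Lambda(G)$. All four terms of $\ell$ are bounded, and therefore
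\[
0\le\KL(\gamma\|\gamma_G)=H(\gamma)-\E_\gamma[\ell]=H(\gamma)-\E_\gamma[G]+\Lambda(G),
\]
with equality for $\gamma=\gamma_G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
\textbf{Step 1. Feasibility, weak duality, and finiteness.}
Since $H\ge0$ and $H(\K)=0$, identity \eqref{eq-ball} shows that nothing is feasible if $r<0$ and that $\PP_0$ is feasible if $r\ge0$. This proves (I). From now on, $r\ge0$.

Let $\PP$ be feasible and $t>0$. Lemma~\ref{lem-gibbs} gives $t\,\E_\PP[L_n]\le H(\gamma)+\Lambda(tL_n)$ for all $\gamma\in\Gamma_c(\hP,\PP)$. Taking the infimum over $\gamma$ and letting $n\to\infty$ yields $t\,\E_\PP[L]\le r+\Lambda(tL)$. Moreover, $\E_\PP[L]\le\operatorname{ess\,sup}L$ because $\PP\ll\nu_\X\otimes\nu_\Y$. Hence $\vP\le\vD$.

There are finitely many data points, and finiteness of $b$ forces $a$ to be finite almost everywhere. So Condition~\ref{cond} says exactly that $\Lambda(tL)<\infty$ for some $t>0$. This holds in particular when $\operatorname{ess\,sup}L<\infty$. Hence $\vD<\infty$ if and only if Condition~\ref{cond} holds.

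\medskip\noindent
\textbf{Step 2. Positive radius.}
Let $r>0$. Fix a real number $v<\vD$ and $\delta>0$, and put $I:=[0,r/\delta]$. For $G=tL_n$, the functions $a$, $\bar a$, and $b$ take values in $[0,tn]$. By bounded convergence, they are pointwise continuous in $t$, and $\Lambda(tL_n)$ and $H(\gamma_{tL_n})=\E_\K[\ell e^{\ell}]$ are continuous in $t$.

The sets $\{t\in I: r+\Lambda(tL_n)>tv\}$ are therefore open in $I$, and they increase with $n$. They contain $0$ because $r>0$, and they cover the rest of $I$ because $v<\vD$. By compactness, there is an $n$ such that
\begin{equation}\label{eq-uniform}
r+\Lambda(tL_n)>tv\qquad\text{for all }t\in I.
\end{equation}
The function $t\mapsto H(\gamma_{tL_n})+\delta t$ vanishes at $0$, where the plan is $\K$, and is at least $r$ at $r/\delta$. By the intermediate value theorem, there is a $t\in(0,r/\delta]$ for which $\gamma:=\gamma_{tL_n}$ satisfies
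\begin{equation}\label{eq-central}
H(\gamma)+\delta t=r.
\end{equation}
The second marginal of $\gamma$ is feasible by \eqref{eq-ball}. The equality case of Lemma~\ref{lem-gibbs}, followed by \eqref{eq-central} and \eqref{eq-uniform}, gives
\[
\vP\ \ge\ \E_\gamma[L_n]\ =\ \frac{H(\gamma)+\Lambda(tL_n)}{t}\ =\ \frac{r+\Lambda(tL_n)}{t}-\delta\ >\ v-\delta .
\]
Since $v<\vD$ and $\delta>0$ were arbitrary, $\vP\ge\vD$, whether or not $\vD$ is finite. Together with Step~1, this proves (II) for $\bar\rho>0$.

\medskip\noindent
\textbf{Step 3. Zero radius.}
Let $r=0$. Every atom of $\hP(\cdot\mid\hx)$ has mass at least $1/N$, so $a/N\le\bar a$ at the data points. For any measurable $G\ge0$, Jensen's inequality gives
\begin{align}
\E_\K[e^{G/N}]&\le\E_\K[e^{a/N}]\le\E_\K[e^{\bar a}]=\E_{\hP}[e^{b}],\label{eq-lower}\\
e^{\Lambda(G)}&\le\E_{\hP}[e^{b}]=\E_\K[e^{\bar a}]\le\E_\K[e^{a}]=\E_\K[e^{G}].\label{eq-upper}
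\end{align}
Suppose that Condition~\ref{cond} holds. By \eqref{eq-lower}, $\E_{\PP_0}[e^{tL}]<\infty$ for all small $t>0$. Then \eqref{eq-upper}, the bound $\log u\le u-1$, and dominated convergence give
\[
\E_{\PP_0}[L]\le\vP\le\vD\le\frac{\Lambda(tL)}{t}\le\E_{\PP_0}\Big[\frac{e^{tL}-1}{t}\Big]
\ \downarrow\ \E_{\PP_0}[L]\qquad\text{as }t\downarrow0 .
\]
This completes (II).

For arbitrary $L$, apply the last display to the bounded loss $L_n$. It shows that $\E_\PP[L_n]\le\E_{\PP_0}[L_n]$ for every feasible $\PP$. Letting $n\to\infty$ gives $\vP=\E_{\PP_0}[L]$. If Condition~\ref{cond} fails, then $\vD=\infty$ by Step~1, which proves (III).
\end{proof}

\end{document}
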